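# A Direct Proof of the Greedy Guarantee for SVM Batch Mode Active Learning

Claude

*Autonomous unpublished manuscript*

Batch mode active learning with support vector machines (SVMs) seeks $k$ examples that are uncertain and unlike one another. Hoi, Jin, Zhu and Lyu proved that a greedy algorithm for this task attains at least $1-1/e$ of the optimal objective value. Their proof has two substantial ingredients. First, a Schur complement estimate shows that the objective is monotone. Second, the Nemhauser–Wolsey–Fisher theorem turns monotonicity and submodularity into an approximation ratio. We give a short proof that needs neither ingredient. It compares each greedy choice with one optimal example and sums the inequality $2K_{ij}\le K_{ii}+K_{jj}$. Under the original hypotheses it also shows that the ratio is at least $1-(k-1)/(k\sqrt n)$, where $n$ is the number of examples.

Categories and Subject Descriptors: H.3.3 [**Information Storage and Retrieval**]: Relevance feedback; G.2.1 [**Discrete Mathematics**]: Combinatorial algorithms

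General Terms: Algorithms, Theory

Additional Key Words and Phrases: batch mode active learning, greedy algorithms, kernel matrices, approximation ratio

## 1. INTRODUCTION

An image retrieval system with relevance feedback asks its user to label a few images in each round. SVM active learning [Tong and Chang 2001] chooses images near the decision boundary, but these may be near copies of one another. Hoi et al. [2009] therefore combine uncertainty with a penalty on kernel similarity and build the batch greedily. Their main performance guarantee, Theorem 6 of that paper, states that the greedy batch attains at least $1-1/e$ of the optimum whenever the kernel entries are nonnegative.

The known proof faces two tasks. The first is to show that adding an example never lowers the objective. This uses a Schur complement, a trace bound on a principal submatrix, and the Cauchy–Schwarz inequality. The second is to obtain the ratio, by checking submodularity and invoking the theorem of Nemhauser et al. [1978]. The proof of that theorem in turn derives and solves a recurrence for the gap to the optimum.

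Both tasks can be avoided. The objective gives every selected example a reward of at least $\sqrt n$ units, where a unit is a fixed multiple of the trace of the kernel matrix. The optimal batch thus has at least $k\sqrt n$ units of reward. A single count shows that the greedy value falls short of this reward by at most $k-1$ units. The resulting proof uses no monotonicity, submodularity, matrix inversion or recurrence, and it cites no theorem.

Section 2 discusses earlier work. Section 3 states the guarantee and also settles the upper bound behind the other algorithm of Hoi et al. Section 4 concludes, and the appendices contain the proofs.

## 2. RELATED WORK

Brinker [2003] added a diversity measure to SVM active learning in order to select several examples at once. The objective, the greedy algorithm and the $1-1/e$ guarantee considered here are due to Hoi et al. [2009]. Theirs is the only proof of this guarantee that we know. The general theorem on which it rests has short proofs, such as the one presented by Bilmes [2022] and the dual-fitting proof of Chakrabarty and Cote [2023]. Substituting either one still leaves the hypotheses on the objective to be verified.

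A second line of work improves the ratio for objectives that are nearly additive. Conforti and Cornuéjols [1984] measured the departure from additivity by *curvature*. Bian et al. [2017] and Neagu et al. [2026] extended such bounds to monotone functions that need not be submodular. Sharma et al. [2015] used curvature to explain why greedy entropy maximization with Gaussian kernels is nearly optimal.

We borrow two ideas from this literature. One is that near additivity helps the greedy algorithm. The other is to order an optimal set so that its $t$th element is available at step $t$, a standard device in greedy analysis over matroids [Fisher et al. 1978; Conforti and Cornuéjols 1984]. Our contribution is to notice that, under this ordering, the penalties from all $k$ steps can be charged to the trace together. This one estimate replaces the rest of the theory.

## 3. GREEDY SVM BATCH MODE ACTIVE LEARNING

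We first recall the objective and the algorithm, and then state the results.

### 3.1 Preliminaries

There are $n$ examples $\mathbf x_1,\dots,\mathbf x_n$. The first $l$ have labels $y_i\in\{-1,+1\}$, and $\mathcal U=\{l+1,\dots,n\}$ indexes the rest. Fix $\lambda>0$, a batch size $1\le k\le|\mathcal U|$, and a kernel with reproducing kernel Hilbert space $\mathcal H$. The SVM classifier $f^*$ minimizes

$$J(f)=\frac\lambda2\|f\|_{\mathcal H}^2+\sum_{i=1}^l\max\bigl(0,1-y_if(\mathbf x_i)\bigr).$$

Put $\tilde f_i=|f^*(\mathbf x_i)|$ and $\tilde f_0=\max_{1\le i\le n}\tilde f_i$. Let $K$ be the kernel matrix of the unlabeled examples, and let $\theta=\operatorname{tr}K$. Since $K$ is positive semidefinite, its diagonal is nonnegative and $(\mathbf e_i-\mathbf e_j)^\top K(\mathbf e_i-\mathbf e_j)\ge0$, that is,

$$2K_{ij}\le K_{ii}+K_{jj}.\tag{1}$$

The objective of Hoi et al. [2009, Eq. (19)] assigns to $\mathcal S\subseteq\mathcal U$ the value

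$$g(\mathcal S)=\sum_{i\in\mathcal S}w_i-\frac\lambda2\sum_{\substack{i,j\in\mathcal S\\ i\ne j}}K_{ij},
\qquad\text{where}\quad w_i=\tilde f_0-\tilde f_i+\frac{\lambda\theta}{2}\sqrt n.\tag{2}$$

We call $w_i$ the *reward* of example $i$.

The greedy algorithm starts from $\mathcal S=\emptyset$. In each of $k$ steps it adds an index $j\in\mathcal U\setminus\mathcal S$ with the largest gain

$$g(\mathcal S\cup\{j\})-g(\mathcal S)=w_j-\lambda\sum_{i\in\mathcal S}K_{ij},\tag{3}$$

breaking ties arbitrarily. Equivalently, it minimizes $\tilde f_j+\lambda\sum_{i\in\mathcal S}K_{ij}$, as in their Eqs. (23)–(24). (The "arg max" in their Fig. 2 is a misprint for this minimum.)

### 3.2 The Performance Guarantee

The second assertion below is Theorem 6 of Hoi et al. [2009], with the same hypotheses.

THEOREM 1. *Suppose that $K$ has nonnegative entries. Let $\hat{\mathcal S}$ be a greedy batch, and let $\mathcal S^*$ maximize $g$ over the $k$-element subsets of $\mathcal U$. Then*

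$$g(\hat{\mathcal S})\ge\Bigl(1-\frac{k-1}{k\sqrt n}\Bigr)g(\mathcal S^*)
\qquad\text{and}\qquad
g(\hat{\mathcal S})\ge\Bigl(1-\frac1e\Bigr)g(\mathcal S^*).$$

The idea is to pair the $t$th greedy choice with an optimal example that was still available at step $t$. After (1) is applied to the penalties, the diagonal entry of the greedy choice is charged $k-t$ times and that of its partner $t-1$ times. Every pair is therefore charged exactly $k-1$ times. Appendix A gives the full proof.

**Remark I** The proof applies to any symmetric matrix with nonnegative entries that satisfies (1). In this generality $g$ need not be monotone, so the argument does not contain the earlier monotonicity estimate in another form. For example, fix $i\in\mathcal U$, and set $K_{ii}=1$ and $K_{ij}=K_{ji}=1/2$ for $j\ne i$. Let all other entries and all scores $\tilde f_j$ be zero. The gain of $i$ at $\mathcal U\setminus\{i\}$ is then $\frac\lambda2(\sqrt n-|\mathcal U|+1)$, which is negative when $|\mathcal U|>\sqrt n+1$.

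**Remark II** The order $1/\sqrt n$ of the relative loss cannot be improved in general. Take the linear kernel and $k=2$, with unlabeled points $(1,1)$, $(1,0)$, $(0,1)$ and all labeled points at the origin. Then $f^*=0$ and $\theta=4$. The optimum is $4\lambda\sqrt n$, while a greedy run that begins with $(1,1)$ obtains $4\lambda\sqrt n-\lambda$.

### 3.3 The Quadratic Programming Bound

Hoi et al. [2009] also propose a quadratic program, motivated by the upper bound in their Theorem 4. Theorem 1 does not depend on that bound. For completeness, we determine exactly the values of $\lambda$ for which it is valid. Write $\tilde{\mathbf f}=(\tilde f_j)_{j\in\mathcal U}$.

THEOREM 2. *If $0<\lambda\le1$, then every $\mathbf q\in[0,1]^{\mathcal U}$ with $\mathbf q^\top\mathbf 1=k$ satisfies*

$$\min_{f\in\mathcal H}\Bigl\{J(f)+\sum_{j\in\mathcal U}q_j|f(\mathbf x_j)|\Bigr\}-\frac k\lambda
\;\le\;J(f^*)+\frac1\lambda\mathbf q^\top\tilde{\mathbf f}+\frac1{2\lambda^2}\mathbf q^\top K\mathbf q.\tag{4}$$

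*For each $\lambda>1$ there is an instance on which (4) fails.*

The original statement does not restrict $\lambda$, but the values used in its experiments, $0.01$ and $1$, lie in the valid range. In that range, Appendix B replaces the original duality argument by the substitution $f=f^*$.

## 4. CONCLUSIONS

We proved the greedy guarantee for SVM batch mode active learning from the greedy rule and one inequality between kernel entries. The proof covers every batch size and every way of breaking ties, and it shows that the ratio tends to one as $n$ grows.

Two limitations remain. First, the ratio owes its size to the term $\lambda\theta\sqrt n/2$ in each reward, which does not affect the selected batch. The conclusion that does not depend on this term is the additive bound $g(\mathcal S^*)-g(\hat{\mathcal S})\le\lambda\theta(k-1)/2$, which follows from (7) below. Second, we have taken the objective (2) as given. We make no claim about its derivation from the min-max criterion of Hoi et al., or about generalization error.

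## Appendix A: Proof of Theorem 1

PROOF. Let $a_1,\dots,a_k$ be the greedy choices in order. List $\mathcal S^*$ as $b_1,\dots,b_k$ by setting $b_t=a_t$ whenever $a_t\in\mathcal S^*$ and filling the other positions arbitrarily with the remaining elements. The $k$ sets $\{a_t,b_t\}$ are then pairwise disjoint. In particular, $b_t$ is available at step $t$, so the gain of $a_t$ at that step is at least the gain of $b_t$. Put $W=\sum_t w_{b_t}$. Summing the gains (3) gives

$$g(\hat{\mathcal S})\ge W-\lambda\sum_{s<t}K_{a_sb_t}.\tag{5}$$

By (1), and then by the disjointness of the sets $\{a_t,b_t\}$,

$$2\sum_{s<t}K_{a_sb_t}
\le\sum_{t=1}^k\bigl[(k-t)K_{a_ta_t}+(t-1)K_{b_tb_t}\bigr]
\le(k-1)\sum_{t=1}^k\max\bigl(K_{a_ta_t},K_{b_tb_t}\bigr)
\le(k-1)\theta.\tag{6}$$

From (2) we have $W\ge k\sqrt n\,\lambda\theta/2\ge0$, and also $W\ge g(\mathcal S^*)$ because $K$ has nonnegative entries. With $\rho=(k-1)/(k\sqrt n)<1$, inequalities (5) and (6) yield

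$$g(\hat{\mathcal S})\ge W-\frac{\lambda\theta}{2}(k-1)\ge(1-\rho)W\ge(1-\rho)\,g(\mathcal S^*).\tag{7}$$

This proves the first assertion, and it shows that $g(\mathcal S^*)\ge g(\hat{\mathcal S})\ge0$.

If $k=|\mathcal U|$, then $\hat{\mathcal S}=\mathcal S^*$ and the second assertion is immediate. Otherwise $n\ge k+1$, so

$$k^2n\ge k^2(k+1)=8(k-1)^2+(k-1)(k-3)^2+k+1>8(k-1)^2.$$

Hence $\rho<1/\sqrt8<1/e$, and the second assertion follows from (7). □

## Appendix B: Proof of Theorem 2

PROOF. Taking $f=f^*$ bounds the minimum in (4) by $J(f^*)+\mathbf q^\top\tilde{\mathbf f}$. For $\lambda\le1$ this gives (4), since $\mathbf q^\top\tilde{\mathbf f}$, $\mathbf q^\top K\mathbf q$ and $k/\lambda$ are nonnegative.

Now let $\lambda>1$, and use the linear kernel on $\mathbb R$, so that $f(x)=vx$ and $\|f\|_{\mathcal H}=|v|$. Take one unlabeled point $x=1$, with $k=q=1$. For $\varepsilon>0$, take $l$ labeled copies of $(\varepsilon,+1)$, where $l\varepsilon>\lambda/\varepsilon+1$. Then

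$$J(v)=\frac\lambda2v^2+l\max(0,1-\varepsilon v).$$

Both $J(v)$ and $J(v)+|v|$ are convex, and at $v=1/\varepsilon$ each has a negative left derivative and a positive right derivative. Both are therefore minimized there, and (4) becomes

$$\Bigl(1-\frac1\lambda\Bigr)\frac1\varepsilon\le\frac1\lambda+\frac1{2\lambda^2}.$$

This fails for all sufficiently small $\varepsilon$. □
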